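\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Rate Distortion With Side Information and Feedback:\\ The Uniform Binary Source With Binary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform binary source is to be reproduced under Hamming distortion by a decoder that observes it through a binary correlation channel. The encoder and the decoder may exchange any finite number of messages, and the rates in both directions are counted. We determine exactly the channels for which such an exchange beats Wyner-Ziv coding at some distortion. For a symmetric channel it never does, in spite of the rate loss: one bit of feedback saves at most $5/6$ of a forward bit. For every asymmetric channel that has no zero entry and whose output depends on its input, it does so throughout the interior of the time-sharing segment of the Wyner-Ziv function. There, a small feedback rate $\rho$ lowers the forward rate by $(\kappa+o(1))\sqrt{\rho}$. We find the optimal constant $\kappa>0$ over any number of messages and attain it with three.
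\end{abstract}

\section{Introduction}
A decoder that holds side information can often talk back. In distributed video coding, for instance, a feedback channel is commonly used for rate control \cite{girod}. An encoder that does not see the side information generally needs a higher rate than a predictive encoder that does. It is therefore natural to ask whether a conversation can recover part of this rate loss, once the feedback is paid for.

We study this question in the setup of Sechelea, Cheng, Munteanu and Deligiannis \cite{scmd}. The memoryless source is $X\sim\textit{Bernoulli}(1/2)$, the distortion is the Hamming distance, and the side information $Y$ is the output of the channel
\begin{equation}
W(y|x)=\begin{bmatrix}1-a & a\\ b & 1-b\end{bmatrix}.
\label{eq:W}
\end{equation}
By relabeling symbols we may assume $0\le a\le b$ and $a+b\le1$. Only $X$ is reproduced. We write $R_{X|Y}(d)$ and $R_{WZ}(d)$ for the predictive and the Wyner-Ziv (WZ) rate distortion functions. Logarithms are natural and $h$ is the binary entropy function.

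A \emph{protocol} is a finite sequence $T=(U_1,\dots,U_m)$ of finite-valued messages. Each is drawn either by the encoder, given $X$ and the earlier messages, or by the decoder, given $Y$ and the earlier messages. The distortion of $T$ is $d_T=\min_f\Pr\{X\ne f(Y,T)\}$. Kaspi \cite{kaspi} proved that block codes with $m$ alternating messages achieve forward rate $R$, feedback rate $\rho$ and distortion $d$ if and only if some protocol with the same order of speakers has $I(X;T|Y)\le R$, $I(Y;T|X)\le\rho$ and $d_T\le d$. With no bound on $m$, the least total rate and the least forward rate are thus
\begin{align}
R_{int}(d)&=\inf\{I(X;T|Y)+I(Y;T|X):\ d_T\le d\},\\
R(d,\rho)&=\inf\{I(X;T|Y):\ I(Y;T|X)\le\rho,\ d_T\le d\}.
\end{align}
Data processing gives $R_{X|Y}\le R_{int}$, and clearly $R_{int}\le R_{WZ}$.

Wyner and Ziv \cite{wz} evaluated $R_{WZ}$ for $a=b$ and found a positive rate loss. Zamir \cite{zamir} bounded the loss for binary sources by $0.22$ bit, and it is zero for the Z-channel \cite{zch}. For general $(a,b)$, the authors of \cite{scmd} gave an achievable bound based on binary test channels and conjectured that it is tight. They observed numerically that it contains a time-sharing segment, and that the loss is largest, $0.0765$ bit, for a symmetric channel. Whether interaction can ever improve on $R_{WZ}$ was left open in \cite{kaspi}. Ma and Ishwar \cite{mi1,mi2} showed that it can, using a symmetric binary pair and an erasure distortion that forbids errors. As far as we know, the Hamming case has remained open, even for the symmetric example of Wyner and Ziv. The recent results of \cite{csx} on that source concern a different network, with two encoders and no feedback.

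In this paper we settle the question for every channel (\ref{eq:W}).

\begin{theorem}\label{th:main}
Let $X$ be uniform, $0\le a\le b$ and $a+b\le 1$. Then $R_{int}(d)=R_{WZ}(d)$ for all $d$ if and only if $a=b$, or $a=0$, or $a+b=1$.
\end{theorem}

In the last two cases there is no rate loss to recover. The symmetric channels are therefore the only ones with a loss that interaction cannot reduce at any distortion. Section~\ref{sec:wz} describes the WZ function. Section~\ref{sec:sym} proves the converse for symmetric channels (Theorem~\ref{th:sym}). Section~\ref{sec:asym} proves that all remaining channels gain from feedback, and gives the exact gain at small feedback rates on the time-sharing segment (Theorem~\ref{th:asym}).

Our converses build on the description of protocols by separately concave functions, due to Ma and Ishwar \cite{mi2}; see also \cite{ah,bgpw,lcv}. Our scheme lets the decoder choose between two optimal test channels. In a related spirit, Zhou \cite{zhou} improves the second-order WZ rate by letting the encoder choose among optimal test channels according to the source type.

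\section{Source Coding Without Feedback}\label{sec:wz}
Without feedback, $R_{WZ}(d)$ is the minimum of $I(X;U|Y)$ over test channels $p(u|x)$ with $d_U\le d$ \cite{wz}. Until the proof of Theorem~\ref{th:main} we assume $0<a\le b$ and $a+b<1$, and we put
\[
c=1-a-b,\qquad \varepsilon=b-a .
\]

\subsection{Expressions of the Rate and the Distortion}
Let $P_\pi$ be the joint law of the input and output of $W$ when the input is $\textit{Bernoulli}(\pi)$. Define
\[
r=P_\pi(Y=1)=a+c\pi,\qquad V(\pi)=(1-\pi)a(1-a)+\pi b(1-b).
\]
Let $F_y(\pi)=P_\pi(Y=y)H(X|Y=y)$, computed under $P_\pi$, and let $F=F_0+F_1$. Differentiation gives
\begin{equation}
\nu_0:=-F_0''=\frac{(1-a)b}{\pi(1-\pi)(1-r)},\qquad
\nu_1:=-F_1''=\frac{a(1-b)}{\pi(1-\pi)r}.
\label{eq:nu}
\end{equation}
We put $\nu=\nu_0+\nu_1$. The function $F$ is strictly concave, and $F'$ decreases from $+\infty$ to $-\infty$.

If a law $P$ has $P(0,0)P(1,1)\ge P(0,1)P(1,0)$, then $P(1,0)>P(0,0)$ and $P(0,1)>P(1,1)$ cannot both hold. One of the rules $\hat X=0$, $\hat X=Y$, $\hat X=1$ is then optimal. We call these rules $L$, $M$, $R$. Under $P_\pi$ their error probabilities are $e_L=\pi$, $e_M=a+\varepsilon\pi$ and $e_R=1-\pi$. Let $e=\min(e_L,e_M,e_R)$, and for $\lambda>0$ let
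\[
\Phi_y(\pi)=F_y(\pi)-\lambda\min_xP_\pi(x,y),\qquad \Phi=\Phi_0+\Phi_1=F-\lambda e .
\]
A test channel is equivalent to a random posterior $\pi_U=\Pr\{X=1|U\}$ with mean $1/2$, and
\begin{equation}
I(X;U|Y)+\lambda d_U=F(1/2)-E[\Phi(\pi_U)].
\label{eq:lag}
\end{equation}
As in the classical envelope argument \cite{ww}, take the line that supports the concave envelope of $\Phi$ at $1/2$. A test channel minimizes (\ref{eq:lag}) exactly when all its posteriors are points where this line touches $\Phi$.

\subsection{The Time-Sharing Segment}
\begin{lemma}\label{lem:triple}
There is exactly one $\lambda=\lambda^*>0$ for which a single line $\ell$ is tangent to the three functions $F-\lambda e_i$. The points of tangency satisfy $0<\pi_L<\pi_M<\pi_R<1$ and $\pi_L<1/2<\pi_R$. For every affine function $g$,
\begin{equation}
\int_{\pi_L}^{\pi_M}g\nu\,d\pi=\lambda^*[(1-b)g(0)+ag(1)],\qquad
\int_{\pi_M}^{\pi_R}g\nu\,d\pi=\lambda^*[bg(0)+(1-a)g(1)].
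\label{eq:mom}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the inverse of $F'$. The tangents of slope $s$ to the three functions touch them at $\pi_L=\Pi(s+\lambda)$, $\pi_M=\Pi(s+\lambda\varepsilon)$ and $\pi_R=\Pi(s-\lambda)$. The intercept of the tangent of slope $s$ to $F$ has derivative $-\Pi(s)$. Hence the tangents for $L$ and $R$ coincide if and only if $\int_{s-\lambda}^{s+\lambda}\Pi=\lambda$. This equation has a unique solution $s(\lambda)$, which is continuous in $\lambda$, and it forces $\pi_L<1/2<\pi_R$.

The tangent for $M$ lies above this common tangent by
\[
G(\lambda)=\int_{s+\lambda\varepsilon}^{s+\lambda}\Pi-\lambda a .
\]
As $\lambda\to0$, $G/\lambda\to(1-\varepsilon)/2-a=c/2>0$. The common tangent is nonnegative at $0$ and at $1$, while $F-\lambda e_M\le\ln2-\lambda a$. So $G<0$ for large $\lambda$, and $G$ has a zero.

At a zero, the intervals $[\pi_L,\pi_M]$ and $[\pi_M,\pi_R]$ have $\nu$-masses $\lambda(1-\varepsilon)$ and $\lambda(1+\varepsilon)$, and first moments $\lambda a$ and $\lambda(1-a)$. This is (\ref{eq:mom}). The two barycenters do not depend on $\lambda$, so moving $\pi_M$ would enlarge one interval and shrink the other. The ratio of the masses is fixed, so the zero is unique.
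\end{IEEEproof}

Let $\Lambda$ be the concave function that is affine on each side of $\pi_M$ and has $\Lambda(\pi_L)=\Lambda(\pi_R)=0$ and $\Lambda(\pi_M)=1$. Put $w=\Lambda(1/2)\in(0,1]$. Two test channels that are optimal at $\lambda^*$ will be used:
\begin{itemize}
\item The \emph{fine} channel has posteriors $\pi_L$ and $\pi_R$. We call its distortion $d_1$.
\item The \emph{coarse} channel has posterior $\pi_M$ with probability $w$, and otherwise whichever of $\pi_L,\pi_R$ lies on the other side of $1/2$. We call its distortion $d_2$.
\end{itemize}
The fine channel is obtained from the coarse one by a \emph{refinement}, namely the binary channel that splits the prior $\pi_M$ into the posteriors $\pi_L$ and $\pi_R$. This strictly increases the rate. Hence $d_1<d_2$, and
\begin{equation}
R_{WZ}(d)+\lambda^*d=F(1/2)-\ell(1/2),\qquad d_1\le d\le d_2 .
\label{eq:seg}
\end{equation}

For $\lambda\ne\lambda^*$ the supporting line touches $\Phi$ in at most two points, so the optimal law of $\pi_U$ is unique and has at most two atoms. Thus $[d_1,d_2]$ is the only linear segment of $R_{WZ}$ on $[0,(a+b)/2]$. It also follows that binary test channels and time sharing attain $R_{WZ}$, as conjectured in \cite{scmd}.

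\section{Source Coding With Feedback: Symmetric Correlation}\label{sec:sym}
\begin{theorem}\label{th:sym}
Let $a=b=p\in(0,1/2)$. Every protocol with $d_T\le d$ satisfies
\[
I(X;T|Y)+\tfrac56\,I(Y;T|X)\ \ge\ R_{WZ}(d).
\]
In particular, $R_{int}=R_{WZ}$.
\end{theorem}

Put $\eta=5/6$. Every protocol has the product form $p(t|x,y)=\alpha_t(x)\beta_t(y)$. The law $P_t$ of $(X,Y)$ given $T=t$ therefore belongs to the set $\mathcal P$ of laws of the form $W(y|x)\alpha_x\beta_y$ with $\alpha,\beta\ge0$. We prove one inequality on all of $\mathcal P$ and average it over $t$, so the number of messages plays no role.

\subsection{A Divergence Inequality}
We use the inequality $z\ln z-z+1\ge3(z-1)^2/(2z+4)$ for $z\geq0$, familiar from the proof of Pinsker's inequality \cite{kemp}. To check it, note that $(2z+4)(z\ln z-z+1)-3(z-1)^2$ has a double zero at $1$ and second derivative $4(\ln z+1/z-1)\ge0$.

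Let $(w_0,w_1)$ be a positive probability vector and $\bar\alpha=w_0\alpha_0+w_1\alpha_1>0$. Taking $z=\alpha_x/\bar\alpha$ and then applying Jensen's inequality, we get
\begin{align}
\sum_xw_x\alpha_x\ln\frac{\alpha_x}{\bar\alpha}
&\ge\frac32w_0w_1(\alpha_0-\alpha_1)^2\left[\frac{w_1}{\alpha_0+2\bar\alpha}+\frac{w_0}{\alpha_1+2\bar\alpha}\right]\nonumber\\
&\ge\frac32\cdot\frac{w_0w_1(\alpha_0-\alpha_1)^2}{\alpha_0+\alpha_1+\bar\alpha}.
\label{eq:ent}
\end{align}

Now fix a strictly positive $Q\in\mathcal P$, and write any $P\in\mathcal P$ as $P(x,y)=Q(x,y)\alpha_x\beta_y$. Define
\[
S=D(P_{X|Y}\|Q_{X|Y}|P_Y)+\eta D(P_{Y|X}\|Q_{Y|X}|P_X),\qquad
\Delta=(\alpha_0-\alpha_1)(\beta_0-\beta_1).
\]
With $\bar\alpha_y=\sum_xQ(x|y)\alpha_x$ and $\bar\beta_x=\sum_yQ(y|x)\beta_y$, also define
\[
J_1=\sum_y\frac{Q(0,y)Q(1,y)}{Q_Y(y)}\cdot\frac{\beta_y}{\alpha_0+\alpha_1+\bar\alpha_y},\qquad
J_2=\sum_x\frac{Q(x,0)Q(x,1)}{Q_X(x)}\cdot\frac{\alpha_x}{\beta_0+\beta_1+\bar\beta_x}.
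\]
By (\ref{eq:ent}), the two divergences in $S$ are at least $\frac32(\alpha_0-\alpha_1)^2J_1$ and $\frac32(\beta_0-\beta_1)^2J_2$. Hence
\begin{equation}
S\ge3\sqrt{\eta J_1J_2}\,|\Delta| .
\label{eq:S}
\end{equation}
The product $J_1J_2$ does not change when $\alpha$ and $\beta$ are rescaled separately. We may therefore normalize them freely when estimating it.

\subsection{Deriving a Tight Bound on the Total Rate}
In this subsection let
\[
r=p+(1-2p)q,\qquad g(q)=h(r)-h(q),\qquad \lambda=-g'(q)=h'(q)-(1-2p)h'(r).
\]
Wyner and Ziv \cite{wz} showed that there is $d_c\in(0,p)$ such that $R_{WZ}$ equals the convex decreasing function $g$ on $[0,d_c]$, and then follows the tangent at $d_c$ down to the point $(p,0)$. So on $[0,p]$, $R_{WZ}(d)$ is the supremum of the lines $g(q)-\lambda(d-q)$ over $0<q\le d_c$. Fix such a $q$. Then
\begin{equation}
0<q<p<r<1/2,\qquad \lambda>0,\qquad g(q)\le\lambda(p-q).
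\label{eq:q}
\end{equation}

Put $\gamma=h'(r)/(1-2q)$. We need the two estimates
\begin{equation}
4\gamma^2r(1-r)\le3\eta,\qquad 4\gamma^2r^2\le\eta .
\label{eq:gam}
\end{equation}
Let $z=h'(r)$. Since $(1-2q)^2\ge1-2r=\tanh(z/2)$, we have $\gamma^2\le z^2/(1-2r)$. Using $\sinh z\ge z+z^3/6\ge2z^2/\sqrt6$, we get $4\gamma^2r(1-r)\le2z^2/\sinh z\le\sqrt6<3\eta$. Using $z\le2\sinh(z/2)=(1-2r)/\sqrt{r(1-r)}$, we get $4\gamma^2r^2\le4r(1-2r)/(1-r)$. This is below $5/6$ because $48r^2-29r+5>0$.

For $P\in\mathcal P$, let $\mathcal H(P)=H(X|Y)+\eta H(Y|X)$ and $\xi(P)=P(X\ne Y)$. Let $\mathcal E(P)$ be the least error probability in guessing $X$ from $Y$.

\begin{lemma}\label{lem:point}
For every $P\in\mathcal P$,
\begin{equation}
\mathcal H(P)-\lambda\mathcal E(P)-\big[(1+\eta)h'(p)-\gamma\big](\xi(P)-p)\ \le\ (1+\eta)h(p)-g(q)-\lambda q .
\label{eq:point}
\end{equation}
\end{lemma}

\begin{IEEEproof}
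For every strictly positive $Q\in\mathcal P$ we have
\begin{equation}
\mathcal H(P)=E_P[-\ln Q(X|Y)-\eta\ln Q(Y|X)]-S .
\label{eq:gibbs}
\end{equation}
We choose $Q$ according to the rule that is optimal under $P$.

\emph{Case 1: the rule $\hat X=Y$ is optimal.} Then $\mathcal E=\xi$. Take $Q(x,y)=W(y|x)/2$. By (\ref{eq:gibbs}), the claim is $m(\xi)\le S$, where $m$ is the affine function
\[
m(\xi)=g(q)+\lambda q+\gamma(\xi-p)-\lambda\xi .
\]
Here $\xi-p=-p(1-p)\Delta/2$. Also $\bar\alpha_y\le(1-p)(\alpha_0+\alpha_1)$, and likewise for $\beta$, so $\sqrt{J_1J_2}\ge p(1-p)/(4-2p)$. Since $9\eta(1-p)\ge(2-p)^2$ for $0\le p\le1/2$, (\ref{eq:S}) gives
\begin{equation}
S\ge\frac{3\sqrt\eta}{2-p}\,|\xi-p|\ge\frac{|\xi-p|}{\sqrt{1-p}} .
\label{eq:SM}
\end{equation}

By (\ref{eq:q}), $m(p)\le0$. The identity $h(s)-sh'(s)=-\ln(1-s)$ gives
\[
m(0)=\ln\frac{1-q}{1-r}-2pq\gamma .
\]
Since $1-r\ge(1-p)(1-q)$, we have $m(0)\le-\ln(1-p)\le p/\sqrt{1-p}$. Hence $m(\xi)\le(p-\xi)/\sqrt{1-p}$ for $0\le\xi\le p$. By (\ref{eq:gam}), $m(0)\ge-2pr\gamma\ge-p$. So $m$ has slope at most $1$, and $m(\xi)\le\xi-p$ for $\xi\ge p$. In both ranges (\ref{eq:SM}) gives $m(\xi)\le S$.

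\emph{Case 2: the rule $\hat X=Y$ is not optimal.} Flipping both labels preserves $\mathcal P$ and (\ref{eq:point}). We may therefore assume that $\hat X=0$ is optimal, so that $\mathcal E=P(X=1)$ and
\begin{equation}
P(1,1)<P(0,1).
\label{eq:region}
\end{equation}
Take $Q=Q_XW$ with $Q_X=\textit{Bernoulli}(q)$. At $P=Q$, (\ref{eq:point}) holds with equality. By (\ref{eq:gibbs}) and the formula for $\lambda$, the left side of (\ref{eq:point}) is a constant plus $E_P[\varphi]-S$, where
\[
\varphi(x,y)=h'(r)\big((1-2p)x-y\big)+\gamma\,\mathbf 1\{x\ne y\}.
\]
The claim is thus $E_P[\varphi]-E_Q[\varphi]\le S$.

Put $N=p(1-p)q(1-q)$. We have $E_Q[\varphi]=2\gamma pq$, and evaluating the four cells gives
\[
Q(x,y)\big(\varphi(x,y)-2\gamma pq\big)=-2\gamma N(-1)^{x+y}.
\]
Hence $E_P[\varphi]-E_Q[\varphi]=-2\gamma N\Delta$. By (\ref{eq:S}), it suffices to prove
\begin{equation}
9\eta J_1J_2\ge4\gamma^2N^2\qquad\text{when }\Delta<0 .
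\label{eq:need}
\end{equation}
The first factors in $J_1$ are $N/(1-r)$ for $y=0$ and $N/r$ for $y=1$. Those in $J_2$ are $N/q$ for $x=0$ and $N/(1-q)$ for $x=1$.

If $\alpha_0>\alpha_1$ and $\beta_1>\beta_0$, normalize $\alpha_0=\beta_1=1$. Then $J_1\ge N/(3r)$ and $J_2\ge N/(3q)\ge N/(3r)$. The second estimate in (\ref{eq:gam}) gives (\ref{eq:need}).

If $\alpha_1>\alpha_0$ and $\beta_0>\beta_1$, normalize $\alpha_1=\beta_0=1$. Then $\bar\beta_x\le1$. Since $q<p$, we have $Q(X=0|Y=y)\ge1/2$ for both $y$, so $\bar\alpha_y\le(1+\alpha_0)/2$. Therefore
\[
J_1J_2\ge\frac{2N^2}{3}\cdot\frac{\frac1{1-r}+\frac{\beta_1}{r}}{2+\beta_1}\cdot\frac{\frac{\alpha_0}{q}+\frac1{1-q}}{1+\alpha_0}.
\]
The middle factor is at least $1/(2-2r)$. The last factor increases with $\alpha_0$ and equals $1/r$ at $\alpha_0=q(1-p)/((1-q)p)$. By (\ref{eq:region}), $\alpha_0$ exceeds this value. Hence $J_1J_2\ge N^2/(3r(1-r))$, and the first estimate in (\ref{eq:gam}) gives (\ref{eq:need}).
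\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sym}]
We may assume $d\le p$. Average (\ref{eq:point}) over the laws $P_t$. The average of $\xi$ is $p$, the average of $\mathcal E$ is $d_T$, and the average of $\mathcal H$ is $(1+\eta)h(p)-I(X;T|Y)-\eta I(Y;T|X)$. We obtain
\[
I(X;T|Y)+\eta I(Y;T|X)\ge g(q)-\lambda(d-q).
\]
The supremum of the right side over $q\in(0,d_c]$ is $R_{WZ}(d)$.
\end{IEEEproof}

\section{Source Coding With Feedback: Asymmetric Correlation}\label{sec:asym}
We return to the notation of Section~\ref{sec:wz}, with $\lambda=\lambda^*$ and $V_M=V(\pi_M)$. For a function $f$ of $\pi$, let $\langle f\rangle$ be $f(\pi_M)$ minus the value at $\pi_M$ of the chord of $f$ over $[\pi_L,\pi_R]$.

When the refinement is applied to the prior $\pi_M$, the event $Y=y$ contributes $\langle\Phi_y\rangle$ to the change in rate plus $\lambda$ times distortion. The two contributions cancel, because $\Phi=\ell$ at the three points. Define
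\begin{equation}
K=\langle\Phi_0\rangle=-\langle\Phi_1\rangle .
\label{eq:K}
\end{equation}
If $K\neq0$, the refinement is worth its cost for one value of $Y$ and not for the other, and the decoder can exploit this.

\begin{theorem}\label{th:asym}
Let $0<a<b$ and $a+b<1$. Then $K>0$. For $d\in(d_1,d_2)$ and $\theta=(d-d_1)/(d_2-d_1)$,
\begin{equation}
R(d,\rho)=R_{WZ}(d)-K\sqrt{\frac{2w\,\theta(1-\theta)}{V_M}\,\rho}+o(\sqrt\rho)\qquad\text{as }\rho\to0 ,
\label{eq:sqrt}
\end{equation}
and three messages attain this expansion. In particular, $R_{int}(d)<R_{WZ}(d)$.
\end{theorem}

The next three subsections prove that $K>0$, the upper bound in (\ref{eq:sqrt}), and the lower bound. We use throughout that $b(1-b)-a(1-a)=c\varepsilon>0$.

\subsection{The Sign of $K$}
The points $\pi_i$ are defined by transcendental equations, so we argue from the identities (\ref{eq:mom}) alone.

\emph{Step 1: $\pi_M<1/2$.} Let $s=\pi(1-b)/((1-\pi)a)$, with values $s_i$ at the points $\pi_i$. Put $\Omega=(1-a)(1-b)/(ab)$ and
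\[
\omega_z(s)=\frac1{s(1+s)}+\frac{z}{1-z}\cdot\frac1{s(1+s/\Omega)} .
\]
For real $k$, take $g=\pi(1-b)-k(1-\pi)a$ in the first identity of (\ref{eq:mom}). This gives the first equality in
\[
\int_{s_L}^{s_M}(s-k)\,\omega_b(s)\,ds=\lambda(1-k)=\int_{\Omega/s_R}^{\Omega/s_M}(s-k)\,\omega_a(s)\,ds .
\]
The second follows by flipping both labels, which exchanges $a$ with $b$, $L$ with $R$, and $s$ with $\Omega/s$. Choose $k=s_L$. Since $\omega_b>\omega_a$, the left side would exceed the right side if $s_M\ge\Omega/s_M$. Hence $s_M^2<\Omega$, that is,
\[
\left(\frac{\pi_M}{1-\pi_M}\right)^2<\frac{a(1-a)}{b(1-b)}<1 .
\]

\emph{Step 2: a change of variable.} Let
\[
u=\frac{\pi b(1-b)-(1-\pi)a(1-a)}{V(\pi)},\qquad v=\varepsilon+cu,\qquad n(u)=\frac{2}{(1-u^2)(1-v^2)},
\]
and let $u_i,v_i$ be the values at $\pi_i$. The variable $u$ increases from $-1$ to $1$, and
\begin{equation}
1+v=\frac{2b(1-a)r}{V},\qquad 1-v=\frac{2a(1-b)(1-r)}{V},\qquad \frac{d\pi}{\pi(1-\pi)}=\frac{2\,du}{1-u^2}.
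\label{eq:cv}
\end{equation}
At $u=-1$ we have $v=2b-1$, and at $u=1$ we have $v=1-2a$. With $Z=a(1-a)b(1-b)$, (\ref{eq:nu}) gives
\begin{equation}
V\nu_0\,d\pi=2Z(1+v)n\,du,\qquad V\nu_1\,d\pi=2Z(1-v)n\,du .
\label{eq:nuu}
\end{equation}
The affine functions of $\pi$ are exactly the products of $V$ with affine functions of $u$. So (\ref{eq:mom}) says that, for $g$ affine in $u$,
\begin{equation}
\int_{u_L}^{u_M}gn\,du=\frac\lambda4\left[\frac{g(-1)}{b}+\frac{g(1)}{1-a}\right],\qquad
\int_{u_M}^{u_R}gn\,du=\frac\lambda4\left[\frac{g(-1)}{1-b}+\frac{g(1)}{a}\right].
\label{eq:momu}
\end{equation}
In particular, the measures $\mu_-=(1+v)n\,du$ on $[u_L,u_M]$ and $\mu_+=(1-v)n\,du$ on $[u_M,u_R]$ both have mass $\lambda$. Let $l_-$ and $l_+$ be the lengths of these intervals. On each of them put $\tau=|u-u_M|/l_\pm\in[0,1]$, so that $\Lambda=(1-\tau)V/V_M$.

Integration by parts shows that $\langle f\rangle$ is a fixed positive multiple of $-\int_{\pi_L}^{\pi_R}\Lambda f''$. The measure $-\Phi_1''$ is $\nu_1\,d\pi$ minus a point mass $\lambda(1-\varepsilon)$ at $a/(1-\varepsilon)$. By (\ref{eq:mom}), these are the mass and barycenter of $\nu$ on $[\pi_L,\pi_M]$, where $\Lambda$ is affine. Hence $K=-\langle\Phi_1\rangle$ is a positive multiple of
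\[
\int_{\pi_L}^{\pi_M}\Lambda\nu_0\,d\pi-\int_{\pi_M}^{\pi_R}\Lambda\nu_1\,d\pi .
\]
By (\ref{eq:nuu}) and the equality of the masses, $K$ has the sign of
\[
\Theta=\int\tau\,d\mu_+-\int\tau\,d\mu_- .
\]

\emph{Step 3: $\Theta>0$ if $u_M\le0$.} Let $f(u)=2\artanh v$, so that $f'=c(1-u^2)n$. Each of $(u_M-u)(1+v)$ and $(u-u_M)(1-v)$ equals $c(1-u^2)$ plus an affine function. Thus (\ref{eq:momu}) gives
\[
l_-\int\tau\,d\mu_-=f(u_M)-f(u_L)+\lambda u_M,\qquad
l_+\int\tau\,d\mu_+=f(u_R)-f(u_M)-\lambda u_M .
\]
If $\chi$ is the chord of $f$ over $[u_L,u_R]$, it follows that
\begin{equation}
\Theta=(1/l_-+1/l_+)\,\psi(u_M),\qquad \psi(u)=\chi(u)-f(u)-\lambda u .
\label{eq:psi}
\end{equation}
We show that $\psi$ is decreasing and that $\psi(0)>0$.

By (\ref{eq:momu}), the $n$-barycenters of the two intervals are $u_1=-c/(1+\varepsilon)$ and $u_2=c/(1-\varepsilon)$. So $u_L<u_1<0<u_2<u_R$. On each interval, bound $1-u^2$ by its tangent $1+u_j^2-2u_ju$ at the barycenter and apply (\ref{eq:momu}). This gives $f(u_M)-f(u_L)\le-\lambda u_1$ and $f(u_R)-f(u_M)\le\lambda u_2$. Hence $\chi'\le\lambda$, and $\psi$ is decreasing.

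Next, adding the identities (\ref{eq:momu}) for $g=u$ gives
\[
\int_{u_L}^{u_R}un\,du=\frac\lambda4\left[\frac1{a(1-a)}-\frac1{b(1-b)}\right]>0 .
\]
Suppose $v_L+v_R\le0$. Then $v\le0$ and $u<0$ at the midpoint of $[u_L,u_R]$. At each point left of the midpoint, $n$ is then at least as large as at its mirror image. The barycenter would be negative, a contradiction. So $v_L>-v_R$.

The second derivative of $\artanh$ is strictly increasing, so its second divided difference strictly increases in each node. This difference vanishes at the nodes $(-v_R,0,v_R)$, and is therefore positive at $(v_L,\varepsilon,v_R)$. This means $\chi(0)>f(0)$. Hence $\psi(u_M)\ge\psi(0)>0$, and $\Theta>0$ by (\ref{eq:psi}).

\emph{Step 4: $\Theta>0$ if $u_M>0$.} Put
\[
A_\pm=\frac{l_\pm}{1\mp u_M},\quad B_\pm=\frac{l_\pm}{1\pm u_M},\quad C_\pm=\frac{c\,l_\pm}{1\pm v_M},\quad
q_\pm(\tau)=(1-A_\pm\tau)(1+B_\pm\tau).
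\]
In the variable $\tau$, the measure $\mu_\pm$ has density
\begin{equation}
\frac{2}{c(1-u_M^2)}\cdot\frac{C_\pm}{q_\pm(\tau)(1+C_\pm\tau)} .
\label{eq:dens}
\end{equation}

We first show that $A_-<A_+$. In (\ref{eq:momu}), take $g=1-u$ on the first interval and $g=1+u$ on the second. Substitute $1+u=(1+u_M)z$ and $1-u=(1-u_M)z$, respectively. This gives
\begin{equation}
\int_{1-A_-}^1\frac{b\,dz}{z(1-v_-^2)}=\frac\lambda4=\int_{1-A_+}^1\frac{a\,dz}{z(1-v_+^2)},
\label{eq:AA}
\end{equation}
where $v_-=(1-z)(2b-1)+zv_M$ and $v_+=(1-z)(1-2a)+zv_M$. Since $v_M>0$ and $a<b$, we have $1-v_-<1+v_+$.

The increasing function $(1-a)r-(1-b)(1-r)$ of $\pi$ equals $-c\varepsilon/2$ at $\pi=1/2$. By Step 1 it is negative at $\pi_M$. By (\ref{eq:cv}), this means $(1+v_M)/b<(1-v_M)/a$, and hence $(1+v_-)/b\le(1-v_+)/a$. So the first integrand in (\ref{eq:AA}) exceeds the second on $(0,1]$, and $A_-<A_+$.

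Since $u_M>0$, we have $B_->A_-$ and $B_+<A_+$. Therefore
\begin{align*}
\frac{d}{d\tau}\ln\frac{q_-}{q_+}
&=\frac{A_+-A_-}{(1-A_+\tau)(1-A_-\tau)}-\frac{B_+-B_-}{(1+B_+\tau)(1+B_-\tau)}\\
&\ge(A_+-A_-)-\max(B_+-B_-,0)>0 .
\end{align*}
Thus $q_-/q_+$ increases strictly from the value $1$. The densities (\ref{eq:dens}) have equal masses, which now forces $C_->C_+$. The ratio of the density of $\mu_+$ to that of $\mu_-$ is then strictly increasing in $\tau$. Two densities of equal mass with an increasing ratio cross once, so $\mu_+$ has the larger first moment. Hence $\Theta>0$, and $K>0$ in both cases.

\subsection{A Three-Message Scheme}
The encoder sends the output $U_1$ of the coarse channel. The protocol stops unless the posterior is $\pi_M$. In that case the decoder sends a bit $U_2$ with
\[
\Pr\{U_2=1|Y=y\}=\theta'+\delta y,
\]
where $\delta>0$ is small. If $U_2=1$, the encoder sends the output $U_3$ of the refinement.

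Given $Y$ and $U_1$, the bit $U_2$ is independent of $X$. So the distortion is affine in $(\theta',\delta)$, and for $\delta=0$ it equals $d_2-\theta'(d_2-d_1)$. We can therefore choose $\theta'=1-\theta+O(\delta)$ so that $d_T=d$. By (\ref{eq:seg}) and (\ref{eq:K}),
\[
I(X;T|Y)=R_{WZ}(d)+w\big[\theta'K-(\theta'+\delta)K\big]=R_{WZ}(d)-wK\delta .
\]
Under $P_{\pi_M}$ we have $E[\operatorname{Var}(Y|X)]=V_M$. A second-order expansion of $h$ then gives
\[
I(Y;T|X)=\frac{wV_M\delta^2}{2\theta(1-\theta)}+O(\delta^3).
\]
Choosing $\delta$ so that this equals $\rho$ proves the upper bound in (\ref{eq:sqrt}). For small $\delta$, the total rate is below $R_{WZ}(d)$.

Two messages already give a strict gain. If the decoder sends its bit first, the forward rate and the distortion are unchanged, and the feedback rate is still $O(\delta^2)$.

\subsection{A Matching Bound for Any Number of Messages}
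Consider any sequence of protocols with $I(Y;T|X)\le\rho\to0$ and $d_T\le d$. We bound the saving $\Gamma=R_{WZ}(d)-I(X;T|Y)$, which we may assume to be nonnegative.

Let $P^*$ and $E^*$ refer to the same protocol run on \emph{independent} uniform bits $X$ and $Y$. Put $\pi=P^*(X=1|T)$ and $\sigma=E^*[(-1)^Y|T]$. Under $P^*$ the inputs stay conditionally independent after each message. So each message moves only one of the two posteriors, by a martingale step. Jensen's inequality gives
\begin{equation}
E^*[\mathcal B(\pi,\sigma)]\le\mathcal B(1/2,0)
\label{eq:bimart}
\end{equation}
whenever $\mathcal B$ is concave in each variable separately. In particular, $E^*[\pi]=1/2$ and $E^*[\sigma]=E^*[\sigma\pi]=0$.

By the product form of $p(t|x,y)$, the true joint law is
\begin{equation}
p(x,y,t)=P^*(t)\,P_{\pi}(x,y)\,\big(1+(-1)^y\sigma\big).
\label{eq:true}
\end{equation}
Applying (\ref{eq:ent}) to the vector $(1+\sigma,1-\sigma)$, with weights $W(\cdot|x)$, gives
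\begin{equation}
\rho\ge I(Y;T|X)\ge E^*\left[\frac{2V(\pi)\sigma^2}{1+|\sigma|/3}\right].
\label{eq:cost}
\end{equation}
Since $V\ge a(1-a)$, we get $E^*[\sigma^2]=O(\rho)$.

From (\ref{eq:true}) we also have $H(X|Y,T)-\lambda d_T=E^*[(1+\sigma)\Phi_0(\pi)+(1-\sigma)\Phi_1(\pi)]$. Let $\Psi$ be $\Phi_0-\Phi_1$ minus the affine function that agrees with it at $\pi_L$ and $\pi_R$. By (\ref{eq:seg}),
\begin{equation}
\Gamma+\lambda(d-d_T)+E^*[\ell(\pi)-\Phi(\pi)]=E^*[\sigma\Psi(\pi)]=O(\sqrt\rho).
\label{eq:gap}
\end{equation}
The three terms on the left are nonnegative, so each tends to zero. The function $\ell-\Phi$ vanishes only at $\pi_L,\pi_M,\pi_R$. Hence
\begin{equation}
E^*[f(\pi)^2]\to0\quad\text{for each continuous $f$ that vanishes at }\pi_L,\pi_M,\pi_R .
\label{eq:conc}
\end{equation}
Taking $f=\Psi-2K\Lambda$ and using the Cauchy-Schwarz inequality in (\ref{eq:gap}), we obtain
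\begin{equation}
\Gamma\le2K\,E^*[\sigma\Lambda(\pi)]+o(\sqrt\rho).
\label{eq:Gam}
\end{equation}

Next, $E^*[e(\pi)]=d_T+O(\sqrt\rho)\to d$. At the three points, $e$ equals its chord plus $\langle e\rangle\Lambda$. The chord takes the value $d_1$ at $1/2$, and $w\langle e\rangle=d_2-d_1$. So (\ref{eq:conc}) gives
\begin{equation}
E^*[\Lambda(\pi)]\to w\theta .
\label{eq:mass}
\end{equation}

Now define $\delta>0$ by $\delta^2=\rho/(2V_Mw\theta(1-\theta))$. Let $k(\sigma)$ equal $\sigma^2$ on $[-\theta\delta,(1-\theta)\delta]$, and continue it to the left and right by its tangents $t_-$ and $t_+$ at the endpoints. Then $k$ is convex, and
\[
0\le k\le\min(\sigma^2,2\delta|\sigma|),\qquad 0\le k-t_\pm\le4\delta|\sigma|+\delta^2,\qquad t_+-t_-=2\delta\sigma-(1-2\theta)\delta^2 .
\]
Consider
\[
\mathcal B(\pi,\sigma)=\Lambda(\pi)\big(k(\sigma)-t_-(\sigma)\big)-\frac{V(\pi)}{V_M}\,k(\sigma).
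\]
This function is concave in $\pi$, because $\Lambda$ is concave and $V$ is affine. The positive affine function $V/V_M$ is at least $\Lambda$ at the three points, and hence on all of $[0,1]$. So $\mathcal B$ is also concave in $\sigma$.

We have $\mathcal B(1/2,0)=w\theta^2\delta^2$ and $k(\sigma)(1+|\sigma|/3)\le(1+\delta)\sigma^2$. Thus (\ref{eq:bimart}) and (\ref{eq:cost}) give
\[
E^*[\Lambda\cdot(k-t_-)]\le w\theta^2\delta^2+\frac{(1+\delta)\rho}{2V_M}.
\]
The negative part of $\Lambda$ vanishes at the three points, so $E^*[\Lambda\cdot(k-t_+)]\ge-o(\rho)$ by (\ref{eq:conc}) and the Cauchy-Schwarz inequality. Subtracting this bound and using (\ref{eq:mass}), we find
\[
2\delta\,E^*[\sigma\Lambda]\le w\theta(1-\theta)\delta^2+\frac{\rho}{2V_M}+o(\rho)=2w\theta(1-\theta)\delta^2+o(\rho).
\]
By (\ref{eq:Gam}), $\Gamma\le2Kw\theta(1-\theta)\delta+o(\sqrt\rho)$. This is the lower bound in (\ref{eq:sqrt}), and Theorem~\ref{th:asym} is proved.

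\section{Rate-Loss Assessment}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $a+b=1$, then $Y$ is independent of $X$ and $R_{WZ}=R_{X|Y}$. The same equality holds if $a=0$ \cite{zch}: the output $Y=1$ reveals $X$, so the encoder can always use the test channel designed for $Y=0$. In both cases $R_{int}=R_{WZ}$, since $R_{int}$ lies between the two functions. The remaining channels are covered by Theorem~\ref{th:sym} if $a=b$ and by Theorem~\ref{th:asym} if $a<b$.
\end{IEEEproof}

The size of the rate loss is thus no guide to whether it can be recovered. The largest loss reported in \cite{scmd} occurs at $a=b=0.227$, where by Theorem~\ref{th:sym} no part of it can. What matters is whether the two test channels that tie on the time-sharing segment also tie for each value of $Y$. They do when $a=b$, and Section~\ref{sec:asym} shows that any asymmetry breaks the tie.

The gain is strict but need not be large. For the example $a=0.1$, $b=0.4$ of \cite{scmd}, a rough numerical solution of (\ref{eq:mom}), not used in any proof, gives $[d_1,d_2]\approx[0.06,0.15]$ and $K\approx0.015$.

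\section{Conclusion}
For a uniform binary source under Hamming distortion, we have classified the binary correlation channels for which Wyner-Ziv coding is optimal, at all distortions, among interactive schemes. They are the symmetric channels, the Z-channels, and the channels with independent output. For every other channel, we have found the exact square-root saving that low-rate feedback gives inside the time-sharing segment. We have not determined the value of $R_{int}(d)$ for those channels, or the best constant in place of $5/6$ in Theorem~\ref{th:sym}.

\end{document}
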